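# Almost-polynomial inapproximability of the compression of two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of compressing a given two-layer ReLU network with $N$ neurons into one with $M$ neurons, under the population $L_2$ loss with Gaussian inputs. We show that this problem is inapproximable in the width and in the loss at the same time. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm distinguishes a network that $M$ neurons reproduce with relative loss $1/\Gamma$ from one for which $\Gamma M$ neurons leave relative loss at least $1-1/\Gamma$, where $\Gamma=N^{1/(\log\log N)^c}$. Under Gap-ETH, the same holds for every $\Gamma=N^{o(1)}$. The algorithm sees all the weights of the target, and the weights of the compressed network are unrestricted. The proof uses secret sharing to write down the moments of a distribution of neurons without knowing any neuron in its support.

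## I. Introduction

Trained networks are routinely replaced by smaller ones, obtained by pruning, merging or distillation. When these methods fail to reach a desired size, it is usually unclear whether no good small network exists or whether one was missed.

Amani, Bombari, Mondelli, Pukdee and Rini [1] isolated a clean version of the task. A two-layer *target* network is given by its parameters, and one seeks the narrower *compressed* network closest to it on Gaussian inputs. For wide random targets, they showed that the objective no longer depends on the realization of the weights, and they conjectured an explicit optimizer. The problem also looks benign for general targets. There is no data set and no sampling error, the loss has a closed form, and the outer weights are found by linear regression. This suggests the following question:

> *Given the weights of a network that can be compressed almost without loss, can one efficiently find a compression that is even roughly as good?*

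**Main contributions.** We show that the answer is negative under standard worst-case hypotheses. It is hard to distinguish between the following two cases:

- $M$ neurons capture all but a fraction $1/\Gamma$ of the energy of the target;
- $\Gamma M$ neurons capture at most a fraction $1/\Gamma$ of it.

Here $\Gamma=N^{1/(\log\log N)^c}$ under ETH, and $\Gamma$ is any $N^{o(1)}$ under Gap-ETH (Theorem 2). Thus, even when $M$ neurons achieve vanishing loss, an efficient algorithm cannot always capture one percent of the energy with almost polynomially more. For comparison, returning the target itself loses at most a factor $N$ in width. The neurons of our hard targets are nearly orthogonal.

The main difficulty is the first case. A reduction that hides a solution of a hard problem in one neuron explains only a tiny part of the target. We need the *entire* target to be an average of neurons that encode solutions, and we must build it without knowing any solution. We do so by secret-sharing the solutions, so that their relevant moment tensor becomes an explicit sum over the matchings of a graph. When there is no solution, the same tensor correlates poorly with every neuron. An inequality for ReLU networks with arbitrary weights then shows that it correlates poorly with every network of moderate width.

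**Related work.** Upper bounds on the compression loss follow from Maurey's sampling argument [2], [3], greedy selection [4] and moment matching [5]. Orthogonal targets are studied in [6].

Classical hardness results for training use adversarial data sets [7]. Lee [8] shows that *exactly* minimizing the number of neurons under an $L^p$ constraint is NP-hard for two hidden layers. Lower bounds for Gaussian inputs, such as [9], concern learning from samples. They do not transfer to our setting, since query access already allows efficient learning [10]. We know of no earlier inapproximability result for the problem of [1].

The closest results concern tensors. Their spectral and nuclear norms are NP-hard to compute [11], [12]. For fixed order and $N$ entries, ETH rules out approximating the spectral norm within $\exp(\log^{1/2-\varepsilon}N)$ [13], [14]. These are statements about one rank-one term or about exact values. Relative-error low-rank approximation is studied in [15], with lower bounds for loss factors close to one.

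We borrow several ideas. Encoding an assignment in a unit vector and testing that the vector is flat goes back to [16]. The trade-off between instance size and gap parallels that of [17]. Simulating local views of a witness is the idea behind zero-knowledge PCPs and private circuits [18], [19], and it was used in [20] to prove hardness of a marginal problem. Our sharing scheme is a Reed–Muller version of that of [21].

**Notation.** We write $|x|$ for the Euclidean norm, and $\|f\|$, $\langle f,g\rangle$ for the norm and inner product of $L_2(\mathcal N(0,I))$. A symmetric tensor $S$ of order $K$ is identified with the polynomial $S(x)=\langle S,x^{\otimes K}\rangle=\sum_\alpha S_\alpha x^\alpha$. Its Frobenius norm satisfies $\|S\|_F^2=\sum_\alpha S_\alpha^2\,\alpha!/K!$, and $\|S\|_\infty=\max_{|x|\le1}|S(x)|$. A signed measure $\mu$ has total variation $\|\mu\|_{\rm TV}$ and moments $\mu_j=\int u^{\otimes j}d\mu(u)$. For a set $A$, we put $z^A=\prod_{i\in A}z_i$.

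## II. Problem formulation

Let $\sigma(y)=\max(y,0)$. The target and the compressed network compute
$$f(x)=\sum_{i=1}^N a_i\sigma(\langle w_i,x\rangle),\qquad g(x)=\sum_{i=1}^M b_i\sigma(\langle v_i,x\rangle),\qquad x\in\mathbb R^d .$$
This is the model of [1], with the factors $1/N$ and $1/M$ absorbed in the coefficients. By homogeneity, the weight vectors may be normalized. Define
$$\mathrm{loss}_M(f)=\inf_g \frac{\|f-g\|^2}{\|f\|^2},$$
where $g$ ranges over all networks with at most $M$ neurons and arbitrary real parameters.

In the problem $\mathsf{Compress}(\Gamma)$, the input consists of $M$ and the rational parameters of $f$. One must distinguish between
$$\mathrm{loss}_M(f)\le \frac1\Gamma\qquad\text{and}\qquad \mathrm{loss}_{\Gamma M}(f)\ge1-\frac1\Gamma , \tag{1}$$
where $\Gamma=\Gamma(N)>2$. We use one of the following hypotheses.

- **Assumption (ETH)** [22]: for some $c>0$, 3SAT on $n$ variables cannot be decided in time $2^{cn}$.
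- **Assumption (Gap-ETH)** [23]: for some $c,\gamma>0$, no algorithm running in time $2^{cn}$ distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a fraction $\gamma$ of the clauses.

From now on, $n$ is the number of clauses. A formula is *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma n$ clauses. Let $\mathsf{GapSAT}(\Delta,\gamma)$ be the problem of distinguishing satisfiable from $\gamma$-unsatisfiable formulas, with three literals per clause and at most $\Delta$ occurrences of each variable. The sparsification lemma [22], the quasi-linear PCP theorem [24] and degree reduction [25] give the following standard facts, for suitable constants $\Delta,\gamma,a,c>0$:

- under ETH, $\mathsf{GapSAT}(\Delta,\gamma)$ cannot be solved in time $2^{n/\log^a n}$;
- under Gap-ETH, it cannot be solved in time $2^{cn}$.

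We next recall the Hermite expansion. It identifies $L_2(\mathcal N(0,I))$ isometrically with the space of square-summable sequences of symmetric tensors of orders $0,1,2,\dots$. For $|u|\le1$, set
$$\sigma_u(x)=\mathbb E_{Y\sim\mathcal N(0,1)}\,\sigma\big(\langle u,x\rangle+\sqrt{1-|u|^2}\,Y\big).$$
This is an ordinary neuron when $|u|=1$. It corresponds to the sequence $(\hat\sigma_ju^{\otimes j})_j$, where $\hat\sigma_j$ are the Hermite coefficients of $\sigma$. The numbers $c_j=\hat\sigma_j^2$ are given in [1, Lemma 2]. They satisfy $\sum_jc_j=1/2$ and, by Stirling's formula, $c_j\asymp(j+1)^{-5/2}$ for even $j$.

For a signed measure $\mu$ on the unit ball, let $f_\mu=\int\sigma_u\,d\mu(u)$. For a symmetric tensor $S$ of even order $K\ge2$, let $h_S$ be the function whose only nonzero Hermite tensor is $\hat\sigma_KS$. Then
$$\|h_S\|^2=c_K\|S\|_F^2,\qquad \langle h_S,\sigma_u\rangle=c_KS(u),\qquad \|f_\mu\|^2=\sum_jc_j\|\mu_j\|_F^2, \tag{2}$$
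and
$$\mu_K=S\quad\Longrightarrow\quad\|f_\mu-h_S\|^2\le\tfrac12\sup_{j\ne K}\|\mu_j\|_F^2. \tag{3}$$
A function on $\mathbb R^{d_0}$ is also regarded as a function of the first $d_0$ coordinates of $\mathbb R^d$, for any $d\ge d_0$.

## III. Networks and tensors

We first bound the correlation of $h_S$ with an arbitrary network. Large coefficients and nearly parallel neurons are allowed. Nevertheless, the dependence on the width is the same as for orthonormal neurons.

**Lemma 1 (Correlation with a narrow network).** *Let $S$ be a symmetric tensor of even order $K\ge 2$ on $\mathbb R^{d_0}$. Every network $g$ with $M$ neurons, in any dimension $d\ge d_0$, satisfies*
$$|\langle h_S,g\rangle|\le C_0\,d_0K^2\sqrt M\,\|S\|_\infty\|g\|,$$
*where $C_0$ is a numerical constant.*

*Proof.* Assume $\|S\|_\infty=1$ and $|v_i|=1$. Put $\nu=\frac12\sum_ib_i(\delta_{v_i}+\delta_{-v_i})$. Its odd moments vanish. By (2),
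$$|\langle h_S,g\rangle|\le\Big|\int S\,d\nu\Big|,\qquad \sum_jc_j\|\nu_j\|_F^2\le\|g\|^2 .$$

Let $\phi_s$ be the density of $\mathcal N(0,sI_d)$, and let $\psi_v=\sqrt{\phi_s(\cdot-v)}$. The operator $A_s=\int\psi_v\otimes\psi_v\,d\nu(v)$ on the Lebesgue space $L_2(\mathbb R^d)$ is self-adjoint and has rank at most $2M$. Write $A_s=\sum_i\lambda_ie_i\otimes e_i$ with orthonormal $e_i$. Evaluating its kernel on the diagonal gives $\nu*\phi_s=\sum_i\lambda_ie_i^2$. Hence
$$\|\nu*\phi_s\|_{L_1}\le\sum_i|\lambda_i|\le\sqrt{2M}\,\|A_s\|_F .$$

We have $(\int\psi_v\psi_{v'})^2=e^{-|v-v'|^2/(4s)}$. With $y=1/(2s)$, this gives
$$\|A_s\|_F^2=\iint e^{-y(1-\langle v,v'\rangle)}d\nu\,d\nu=\sum_je^{-y}\frac{y^j}{j!}\|\nu_j\|_F^2 .$$
Since $\int_{1/2}^\infty y^{j-5/2}e^{-y}dy/j!=O((j+1)^{-5/2})$, we obtain $\int_0^1s^{1/2}\|A_s\|_F^2\,ds=O(\|g\|^2)$. By Cauchy–Schwarz,
$$\int_0^1\|\nu*\phi_s\|_{L_1}ds=O(\sqrt M\|g\|). \tag{4}$$

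Fix a smooth cutoff $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $Q(v)=S(x)\chi(K(|x|^2-1))$, where $x$ consists of the first $d_0$ coordinates of $v$. Then $Q=S$ on the unit sphere of $\mathbb R^d$.

By Banach's theorem [26], the symmetric multilinear form of $S$ has norm $\|S\|_\infty=1$. Thus $|\nabla S(x)|\le K|x|^{K-1}$ and $\|\nabla^2S(x)\|_{\rm op}\le K^2|x|^{K-2}$. On the support of $Q$ we have $|x|^K\le\sqrt e$. Therefore $Q=O(1)$, and its Laplacian $Q''$ is $O(d_0K^2)$. The heat equation gives
$$\int Q\,d\nu=\int Q\cdot(\nu*\phi_1)-\frac12\int_0^1\!\!\int Q''\cdot(\nu*\phi_s)\,ds .$$
As $\|\nu*\phi_s\|_{L_1}$ is non-increasing in $s$, both terms are controlled by (4). ∎

In the other direction, we build networks from measures. We use the effect behind the limit loss of [1]: components of the weights along orthogonal directions average out.

**Lemma 2 (Realizing a measure).** *Let $\mu$ be a signed measure on the unit ball of $\mathbb R^{d_0}$, and let $M\ge1$. There is a network $g$ on $\mathbb R^{d_0+M}$ with $M$ neurons such that*
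$$\|g-f_\mu\|^2\le\|\mu\|_{\rm TV}^2/(2M).$$
*If $\mu$ consists of $n_0$ atoms, the same bound holds for an explicit network on $\mathbb R^{d_0+n_0M}$ with $n_0M$ neurons.*

*Proof.* Use neurons $\sigma(\langle u_i,x\rangle+\sqrt{1-|u_i|^2}\,y_i)$, each with its own new input coordinate $y_i$. Each has squared norm $1/2$ and conditional mean $\sigma_{u_i}(x)$ given $x$.

For the first claim, draw the $u_i$ independently from the normalized variation of $\mu$. Use coefficients $\pm\|\mu\|_{\rm TV}/M$ according to the sign of $\mu$. Given $x$, the output is an average of $M$ independent terms with mean $f_\mu(x)$, so the bound holds in expectation.

For the second claim, use each atom $M$ times and divide its weight by $M$. The terms are again independent given $x$, and their variances add. ∎

The next lemma is Richardson extrapolation.

**Lemma 3 (Removing higher moments).** *Let $K$ be even and $1\le t\le K/2$. Let $\mu$ be a signed measure on the unit ball whose odd moments and moments of order less than $K$ vanish. There is an explicit combination $\mu'$ of $t$ contractions of $\mu$ such that $\mu'_K=\mu_K$, all its other moments of order less than $K+2t$ vanish, and*
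$$\|\mu'\|_{\rm TV}\le(15K/t)^t\|\mu\|_{\rm TV},\qquad\|\mu'_j\|_F\le(15K/t)^t\|\mu_j\|_F\quad\text{for all }j .$$

*Proof.* Take the nodes $x_l=1-l/K$ for $0\le l<t$. Let $\lambda_l$ be the Lagrange weights for evaluation at $0$, so that $\sum_l\lambda_lx_l^i=\mathbf 1\{i=0\}$ for $0\le i<t$. Then
$$\sum_l|\lambda_l|\le\sum_l\frac{K^{t-1}}{l!\,(t-1-l)!}\le\frac{(2K)^t}{t!}\le(2eK/t)^t .$$
Let $\mu'$ be the sum of the images of $\mu$ under $u\mapsto\sqrt{x_l}\,u$, with coefficients $\lambda_lx_l^{-K/2}$. Then $\mu'_{K+2i}=\mu_{K+2i}\sum_l\lambda_lx_l^i$. The bounds follow from $x_l^{-K/2}\le e^t$ and $2e^2<15$. ∎

## IV. Secret sharing of a satisfying assignment

Fix an instance of $\mathsf{GapSAT}(\Delta,\gamma)$. A *conflict* is a pair of opposite literals in two distinct clauses. We call one of these clauses the first and the other the second. Each clause takes part in at most $3\Delta$ conflicts.

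A *state* of a clause consists of the following data.

- Three *marks* in $\mathbb F_2$, one per literal, with sum $1$.
- For each conflict of the clause, two affine functions $\mathsf a,\mathsf b:\mathbb F_2^3\to\mathbb F_2$, and a function $\mathsf c:\mathbb F_2^3\setminus\{0\}\to\mathbb F_2$ whose values sum to $0$. The mark of the clause's own literal in this conflict must equal $\mathsf a(0)$ if the clause is first, and $\mathsf b(0)$ if it is second.

The states of a clause form an affine space of bounded dimension over $\mathbb F_2$.

Each conflict gives seven parallel *edges* between its clauses, indexed by $\tau\in\mathbb F_2^3\setminus\{0\}$. The *view* of a state at such an edge is $(\mathsf a(\tau),\mathsf b(\tau),\mathsf c(\tau))$. Consider the bijection
$$\mathrm{Tof}(y_1,y_2,y_3)=(y_1,y_2,y_3+y_1y_2).$$
An edge is *satisfied* if the view of the second clause is the image under $\mathrm{Tof}$ of the view of the first. The set $E$ of edges has size $O(n)$.

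**Lemma 4 (Properties of the sharing).**

1. *For a uniformly random state of a clause, the views at any two distinct edges are independent and uniform.*
2. *If the formula is satisfiable, there is a random assignment of states that satisfies all edges and has the following property. For every set of edges containing at most two edges of each conflict, the views of the first clauses are independent and uniform.*
3. *If the formula is $\gamma$-unsatisfiable, every assignment of states violates at least $\gamma n$ edges.*

*Proof.* Two distinct nonzero points of $\mathbb F_2^3$ are linearly independent. Hence a uniform affine function, conditioned on its value at $0$, takes independent uniform values at them. A uniform $\mathsf c$ also takes independent uniform values at two points. Given the marks, different conflicts carry independent data. This proves 1.

A polynomial of degree at most two sums to zero over $\mathbb F_2^3$. Hence an affine function is determined by its values away from $0$, and
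$$\sum_{\tau\ne0}\mathsf a(\tau)\mathsf b(\tau)=\mathsf a(0)\mathsf b(0). \tag{5}$$

For 2, fix a satisfying assignment. In each clause, give mark $1$ to one true literal and mark $0$ to the others. Independently for each conflict, draw $\mathsf a,\mathsf b,\mathsf c$ uniformly, subject to $\mathsf a(0)$ and $\mathsf b(0)$ being the two marks. Give $(\mathsf a,\mathsf b,\mathsf c)$ to the first clause and $(\mathsf a,\mathsf b,\mathsf c+\mathsf{ab})$ to the second. The two marks are not both $1$, so (5) shows that the second triple is valid. All edges are satisfied, and independence follows as above.

For 3, suppose that all seven edges of a conflict are satisfied. Then both clauses hold the same $\mathsf a$ and $\mathsf b$. Summing the third coordinates and using (5) shows that the two marks are not both $1$. Now delete one clause of each violated edge, and pick a literal with mark $1$ in every remaining clause. No two picked literals are opposite, so one assignment satisfies all remaining clauses. Hence at least $\gamma n$ clauses were deleted. ∎

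## V. The matching tensor

We now turn states into sign vectors. Append unused bits so that the states of each clause are affinely parametrized by $\xi\in\mathbb F_2^p$, where $p$ is a constant. Put
$$m=4^p,\qquad r=(4^p-2^p)/2 .$$
Since $(r!!)^2/r^r=O(re^{-r})$, we can take $p$ so large that $r$ is even, $r\ge6$, and
$$\kappa:=16\cdot2^p\,(r!!)^2/r^r\le1/(12m). \tag{6}$$

Fix a clause. For an incident edge $e$ and a nonzero $\chi\in\mathbb F_2^3$, write
$$\chi\cdot\mathrm{view}_e(\xi)=\ell_{e,\chi}\cdot\xi+\epsilon_{e,\chi}.$$
By part 1 of Lemma 4, the vectors $\ell_{e,\chi}$ are nonzero and distinct. Let $\Lambda$ be their set, so that $|\Lambda|<2^p$.

Form a list $y_1,\dots,y_m$ in which each $y\in\mathbb F_2^p$ occurs $2^p+\sum_{\ell\in\Lambda}(-1)^{\ell\cdot y}\ge1$ times. Let $A_\ell=\{i:\ell\cdot y_i=1\}$. Orthogonality of characters gives
$$|A_\ell|=r\quad(\ell\in\Lambda),\qquad|A_\ell|=m/2>r\quad(\ell\notin\Lambda,\ \ell\ne0). \tag{7}$$

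We say that $s\in\{\pm1\}^m$ *encodes* the state $\xi=\sum_{i:s_i=-1}y_i$. Every sign vector encodes a state, and every state has an encoding. Moreover, $s^{A_\ell}=(-1)^{\ell\cdot\xi}$. If $s$ is uniform among the encodings of $\xi$, then $\mathbb Es^A=0$ for every set $A$ not of the form $A_\ell$.

Next, fix an integer $L$ with $C\le L\le n^{1/C}$, where $C$ is a sufficiently large constant. Constants from here on depend only on $\Delta$ and $\gamma$. The notation $o(1)$ refers to $L\to\infty$ and is uniform in everything else.

Color the clauses with $3\Delta+1$ colors so that conflicting clauses have different colors. Split each color class into *blocks* of $L$ clauses, adding dummy clauses without conflicts if necessary. This produces $k$ blocks, with $n/L\le k\le2n/L$. Every edge joins two distinct blocks, and every block meets $O(L)$ edges. Set
$$q=mL,\qquad K=rk .$$

For $z\in\mathbb C^q$, let $F(z)=\mathbb E(\sum_is_iz_i)^r$, with $s$ uniform on $\{\pm1\}^q$. If the edge $e$ meets block $j$, define
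$$\varphi_{j,e}(y;z)=r!\sum_{\chi\ne0}(-1)^{\chi\cdot y+\epsilon_{e,\chi}}\,z^{A_{\ell_{e,\chi}}},\qquad y\in\mathbb F_2^3,$$
using the data and coordinates of the clause of block $j$ that meets $e$. This function has mean zero in $y$.

Let $s_j\in\{\pm1\}^q$ consist of independent uniform encodings of given states of the clauses in block $j$. The expansion of $(\sum_is_{j,i}z_i)^r$ contains only characters $s_j^A$ with $|A|\le r$. By (7), such a character has nonzero mean only if $A$ is empty, or is a set $A_\ell$ with $\ell\in\Lambda$ in a single clause. Hence
$$\mathbb E\Big(\sum_is_{j,i}z_i\Big)^r=F(z)+\sum_{e\text{ meets }j}\varphi_{j,e}(\mathrm{view}_e;z). \tag{8}$$
Each term on the right involves at most one view.

For an edge $e$ with first block $j$ and second block $j'$, put
$$G_e=\frac18\sum_y\varphi_{j,e}(y;z_j)\,\varphi_{j',e}(\mathrm{Tof}(y);z_{j'}).$$
A *matching* is a set of edges no two of which meet the same block. Define
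$$T(z_1,\dots,z_k)=q^{-K/2}\sum_{\text{matchings }J}\ \prod_{e\in J}G_e\prod_{j\text{ not met by }J}F(z_j). \tag{9}$$

This polynomial has real coefficients and is homogeneous of degree $r$ in each block. It can be computed in time $L^{O(K)}$ whether or not the formula is satisfiable. We identify it with a tensor of order $K$ that is symmetric within each block, so that $\|T\|_F^2=\sum_\alpha T_\alpha^2\,\alpha!/(r!)^k$.

**Lemma 5 (Satisfiable formulas).** *If the formula is satisfiable, there are random real unit vectors $v_1,\dots,v_k$ such that $T=\mathbb E\,[v_1^{\otimes r}\otimes\cdots\otimes v_k^{\otimes r}]$.*

*Proof.* Draw the states as in part 2 of Lemma 4, encode them independently, and put $v_j=s_j/\sqrt q$. Multiply (8) over the blocks and expand. In each term, every block selects at most one edge. A conflict meets only two blocks, so at most two of its edges are selected. The selected edges therefore carry independent uniform views. If some edge is selected by only one of its blocks, the term has mean zero. The remaining terms give (9). ∎

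The factors $F$ in (9) penalize vectors whose coordinates have unequal sizes. Let $F_*=F(q^{-1/2}\mathbf 1)$. For a unit vector $z\in\mathbb C^q$, let $\mathrm{abs}(z)=(|z_i|)_i$ and
$$P(z)=\sum_i(|z_i|^2-1/q)^2\le1 .$$

**Lemma 6 (Flat vectors maximize $F$).** *We have $F_*=(1-o(1))(r-1)!!$. Every unit $z\in\mathbb C^q$ satisfies*
$$|F(z)|\le F(\mathrm{abs}(z))\le F_*\,(1-P(z)/3).$$

*Proof.* The first inequality holds because $F$ has nonnegative coefficients. Put $x_i=|z_i|^2$ and $p_l=\sum_ix_i^l$.

We use the product formula $\cosh y=\prod_{b\ge1}(1+\vartheta_by^2/2)$, where $\vartheta_b=8/(\pi^2(2b-1)^2)$. Here $\sum_b\vartheta_b=1$ and $\sum_b\vartheta_b^2=2/3$. Extracting the coefficient of $y^r$ in $\prod_i\cosh(y|z_i|)$ gives
$$F(\mathrm{abs}(z))=(r-1)!!\,\Psi,$$
where $\Psi$ is the probability that $r/2$ independent draws from the distribution $(\vartheta_bx_i)_{b,i}$ are distinct. In particular,
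$$1-\tfrac23\tbinom{r/2}2p_2\le\Psi\le1-\tfrac23p_2 .$$
So the value $\Psi_*$ at the flat vector is $1-o(1)$. Since $\Psi_*\le1$, it remains to show that $\Psi\le\Psi_*-P/3$.

By Newton's identities, $\Psi$ is a polynomial in $p_2,\dots,p_{r/2}$ whose coefficients depend only on $r$. Its derivative in $p_2$ at the origin is $-\frac23\binom{r/2}2\le-2$. Let $x_{\max}=\max_ix_i$. Then $p_l\le x_{\max}$ for $l\ge2$, and $p_2-1/q=P$. For $l\ge3$, Taylor's formula and $\sum_i(x_i-1/q)=0$ give $p_l-q^{1-l}=O(x_{\max}P)$. By the mean value theorem,
$$\Psi-\Psi_*\le(-2+O(x_{\max}))P .$$
This proves the claim when $x_{\max}$ is below a suitable constant. Otherwise $P$ is bounded below by a positive constant, and $\Psi\le1-2P/3\le\Psi_*-P/3$ for large $L$. ∎

Define $\beta=7(r!)^2/(q^rF_*^2)$, so that $\beta=\Theta(L^{-r})$.

**Lemma 7 (Norm of the tensor).** *For every formula,*
$$\|T\|_F^2=(q^{-r/2}F_*)^k\exp\big((1-o(1))\beta|E|\big).$$
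*In particular, $q^{-K/2}\le\|T\|_F^2\le1$.*

*Proof.* The monomials of $F$ have only even exponents. Those of the $\varphi_{j,e}$ are multilinear, and they differ for different edges. Hence the terms of (9) are orthogonal.

Since $F=\mathbb Es^{\otimes r}$, we have $\|F\|_F^2=\mathbb EF(s)=q^{r/2}F_*$. Since $\mathrm{Tof}$ is a bijection, the coefficients of $G_e$ form $(r!)^2$ times a $7\times7$ orthogonal matrix. Thus $\|G_e\|_F^2=7(r!)^2$, and
$$\|T\|_F^2=(q^{-r/2}F_*)^kZ,\qquad Z=\sum_J\beta^{|J|}\le e^{\beta|E|}.$$

For the lower bound on $Z$, insert the edges one at a time. In any subgraph, deleting a block divides $Z$ by at most $1+O(L\beta)$. Inserting an edge adds $\beta$ times the value of $Z$ with its two blocks deleted. Each insertion therefore multiplies $Z$ by at least $1+\beta/(1+O(L\beta))^2$. Finally, $L\beta=o(1)$. ∎

In the situation of Lemma 5, $\mathbb ET(v_1,\dots,v_k)=\|T\|_F^2$. For a $\gamma$-unsatisfiable formula, no choice of vectors comes close to this value. Set $\delta=L^{-r}$.

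**Lemma 8 (Unsatisfiable formulas).** *If the formula is $\gamma$-unsatisfiable, then all unit vectors $z_1,\dots,z_k\in\mathbb C^q$ satisfy*
$$|T(z_1,\dots,z_k)|\le e^{-\delta k}\|T\|_F^2 .$$

*Proof.* Put $\bar F_j=\max(|F(z_j)|,F_*/2)$ and $\pi_j=\log(F_*/\bar F_j)$. Lemma 6 gives $\pi_j\ge P(z_j)/3\ge0$. For an edge $e$ between blocks $j$ and $j'$, put $g_e=|G_e|/(\bar F_j\bar F_{j'})$. Bounding the sum over matchings by the sum over all sets of edges gives
$$|T(z_1,\dots,z_k)|\le(q^{-r/2}F_*)^k\exp\Big(\sum_eg_e-\sum_j\pi_j\Big). \tag{10}$$
Call block $j$ *good* if $\pi_j\le L^{-r/2-1}$, and *bad* otherwise.

*Good blocks.* Let $z=z_j$ for a good block. The bound on $P(z)$ gives $|z_i|^2=(1+o(1))/q$ for all $i$. Also,
$$F(\mathrm{abs}(z))-|F(z)|=O(L^{-r/2-1}).$$
Let $\zeta_i=z_i^2/|z_i|^2$. For $i\ne i'$, the polynomial $F$ contains the terms $t_1=z_i^r$ and $t_2=\binom r2z_i^{r-2}z_{i'}^2$. Both have modulus $\Theta(L^{-r/2})$, and
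$$F(\mathrm{abs}(z))-|F(z)|\ge|t_1|+|t_2|-|t_1+t_2|\ge\tfrac14\min(|t_1|,|t_2|)\,|\zeta_i-\zeta_{i'}|^2 .$$
Hence $|\zeta_i-\zeta_{i'}|=o(1)$. So, up to a common phase, $\sqrt q\,z_j$ is within $o(1)$ of a sign vector $s_j$ in every coordinate.

Give the clauses of each good block the states encoded by $s_j$, and give the other clauses arbitrary states. By the definition of $\varphi_{j,e}$,
$$\varphi_{j,e}(y;s_j/\sqrt q)=r!\,q^{-r/2}\big(8\cdot\mathbf 1\{y=\mathrm{view}_e\}-1\big).$$
For an edge between two good blocks, it follows that
$$g_e=\begin{cases}(1+o(1))\beta&\text{if $e$ is satisfied,}\\(1/7+o(1))\beta&\text{otherwise.}\end{cases} \tag{11}$$

*Bad blocks.* Let $U_{j,e}=\frac18\sum_y|\varphi_{j,e}(y;z_j)|^2/\bar F_j^2$. Then $g_e\le(U_{j,e}+U_{j',e})/2$, and $U_{j,e}\le2\beta$ if $j$ is good.

Fix a bad block $j$. Let $\rho_c$ be the squared norm of $z_j$ on the coordinates of its clause $c$. By the AM–GM inequality, a product of $r$ distinct coordinates of this clause has squared modulus at most $(\rho_c/r)^r$. We have $\bar F_j\ge(r-1)!!/4$ and $|\Lambda|<2^p$. Parseval's identity therefore gives
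$$\sum_{e\text{ meets }j}U_{j,e}\le\kappa\sum_c\rho_c^r .$$
The clauses with $\rho_c\le2/L$ contribute $O(L^{1-r})$. Each other clause satisfies
$$\rho_c^r\le4(\rho_c-1/L)^2\le4m\sum_{i\in c}(|z_{j,i}|^2-1/q)^2 .$$
By (6), these clauses contribute at most $4m\kappa P(z_j)\le\pi_j$.

Consequently, the edges that meet bad blocks satisfy
$$\sum_{e\text{ meets a bad block}}g_e\le\sum_{j\text{ bad}}\big(\pi_j/2+O(L^{1-r})\big)\le\sum_{j\text{ bad}}\pi_j .$$
The last step uses $L^{1-r}=o(L^{-r/2-1})$, which holds because $r\ge6$.

*Combining the bounds.* The exponent in (10) is thus at most the sum of $g_e$ over edges between good blocks. By (11) and part 3 of Lemma 4, it is at most
$$(1+o(1))\beta|E|-\tfrac67\beta\gamma n .$$
Since $|E|=O(n)$, Lemma 7 gives $|T(z_1,\dots,z_k)|\le e^{-\beta\gamma n/2}\|T\|_F^2$. Finally, $\beta\gamma n/2\ge\beta\gamma Lk/4\ge\delta k$ for large $L$. ∎

## VI. Hardness of compression

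A ReLU neuron has Hermite components of all even orders, whereas we control one tensor of order $K$. We remove the lower orders with random phases, and we damp the higher orders by spreading each vector over more dimensions. Define
$$t=\lceil\delta^2k\rceil,\qquad R=15r/\delta^2,\qquad D=R^6,\qquad B=R^t,\qquad d_0=2kqD .$$
For $C$ large, the assumption $C\le L\le n^{1/C}$ implies
$$e^{\sqrt n}\le\exp(nL^{-2r-1})\le B\le e^{\delta k/3},\qquad t\le K/2,\qquad K\le n,\qquad d_0\le n^2. \tag{12}$$

Identify $\mathbb R^{d_0}$ with the space of $k$-tuples $X=(X_1,\dots,X_k)$ of complex $q\times D$ matrices. Let $u_1,\dots,u_k$ be independent and uniform on the unit sphere of $\mathbb R^D$. Put
$$H(X)=\mathbb E\,T(X_1u_1,\dots,X_ku_k),\qquad S(X)=\frac{K!}{(r!)^k\,2^Kk^{K/2}}\,\mathrm{Re}\,H(X).$$
The polynomial $S$ is homogeneous of degree $r$ in each block. It has at most $(2qD)^K$ monomials, and it can be computed in time $L^{O(K)}$.

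**Lemma 9 (Isolating one order).** *We have $\frac12(30qD)^{-K/2}\le\|S\|_F^2\le1$. Furthermore:*

1. *If the formula is $\gamma$-unsatisfiable, then $\|S\|_\infty\le2e^{-\delta k}\|S\|_F^2$.*
2. *If it is satisfiable, there is a signed measure $\mu$ on the unit sphere with $\|\mu\|_{\rm TV}\le1$ and $\mu_K=S$. Its odd moments and moments of order less than $K$ vanish, and $\|\mu_l\|_F^2\le2B^{-3}\|S\|_F^2$ for all $l\ge K+2t$.*

*Proof.* Let $\eta$ be a coordinate of $u_1$, and put $\omega=\mathbb E\eta^r=\|\mathbb Eu_1^{\otimes r}\|_F^2$. The tensor of $H$ is $T\otimes(\mathbb Eu_1^{\otimes r})^{\otimes k}$, so
$$\sum_\alpha H_\alpha^2\,\alpha!=(r!)^k\omega^k\|T\|_F^2 .$$
As linear forms on $\mathbb R^{d_0}$, the complex coordinates and their conjugates are orthogonal and have squared norm $2$. Hence $\|\mathrm{Re}\,H\|_F^2=2^{K-1}\sum_\alpha H_\alpha^2\alpha!/K!$, and
$$2\|S\|_F^2=\frac{K!}{(r!)^k(2k)^K}\,\omega^k\|T\|_F^2. \tag{13}$$
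The fraction lies between $(2e)^{-K}$ and $1$, and $D^{-r/2}\le\omega\le1$. With Lemma 7, this gives the bounds on $\|S\|_F$.

For 1, diagonalize the real quadratic form $u\mapsto|X_ju|^2$. Its trace is $\|X_j\|_F^2$, so convexity gives $\mathbb E|X_ju_j|^r\le\omega\|X_j\|_F^r$. If $|X|\le1$, then $\prod_j\|X_j\|_F^r\le k^{-K/2}$. By Lemma 8 and homogeneity,
$$|H(X)|\le e^{-\delta k}\|T\|_F^2\,\omega^kk^{-K/2}.$$
Comparison with (13) proves 1.

For 2, take the $v_j$ of Lemma 5. Independently, take the $u_j$ and uniform angles $\theta_j$. Let
$$w=k^{-1/2}\big(e^{\mathrm i\theta_j}v_ju_j^{\mathsf T}\big)_{j\le k},\qquad\tilde\mu=\mathbb E\big[e^{\mathrm ir\sum_j\theta_j}\,\delta_w\big],\qquad\mu=\mathrm{Re}\,\tilde\mu .$$
Then $|w|=1$ and $\langle w,X\rangle=k^{-1/2}\sum_j\mathrm{Re}(e^{-\mathrm i\theta_j}v_j^{\mathsf T}X_ju_j)$. Expand a power of this sum and average over the angles. A term survives only if its degree in every block $j$ is $r+2i_j$ for some $i_j\ge0$. This gives the vanishing moments. At order $K$, the only surviving term gives $\mu_K=S$.

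Let $w'$ be an independent copy of $w$, and put $\varrho_j=\langle v_j,v_j'\rangle$. Then
$$\langle w,w'\rangle=\frac1k\sum_j\cos(\theta_j-\theta_j')\,\varrho_j\langle u_j,u_j'\rangle. \tag{14}$$
Expanding its powers in the same way yields
$$\|\tilde\mu_{K+2i}\|_F^2=\frac{(K+2i)!}{(2k)^{K+2i}}\sum_{i_1+\dots+i_k=i}\mathbb E\Big[\prod_j\varrho_j^{r+2i_j}\Big]\prod_j\frac{\mathbb E\eta^{r+2i_j}}{i_j!\,(r+i_j)!}.$$
Since $r$ is even, the first expectation is at most $\mathbb E\prod_j\varrho_j^r=\|T\|_F^2$. Also,
$$\mathbb E\eta^{r+2i}=\omega\prod_{l=0}^{i-1}\frac{r+2l+1}{D+r+2l}\le\omega\Big(\frac2D\Big)^i\frac{(r+i)!}{r!}.$$
Using (13) and the multinomial theorem, we obtain for $t\le i\le K$
$$\frac{\|\tilde\mu_{K+2i}\|_F^2}{2\|S\|_F^2}\le\Big(\frac{e(K+2i)^2}{2Dki}\Big)^i\le\Big(\frac{rR}D\Big)^i\le B^{-3}.$$

It remains to treat orders $l>3K$. In (14), the factors $\langle u_j,u_j'\rangle$ are symmetric, and independent of each other and of the remaining factors. Their even moments are at most those of $\mathcal N(0,1/D)$. Therefore
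$$\|\tilde\mu_l\|_F^2\le\mathbb E\langle w,w'\rangle^{3K}\le(3r/D)^{3K/2}.$$
Dividing by $2\|S\|_F^2$ gives at most $(810r^3q/D^2)^{K/2}\le D^{-K/2}\le B^{-3}$. Taking real parts does not increase these norms. ∎

We can now complete the reduction.

**Theorem 1 (Reduction to compression).** *For all $\Delta$ and $\gamma>0$, there is a constant $C$ with the following property. Given an instance of $\mathsf{GapSAT}(\Delta,\gamma)$ with $n$ clauses and an integer $L\in[C,n^{1/C}]$, one can compute an integer $M$ and a network $f$ with $N$ neurons in deterministic time $L^{Cn/L}$. With $\Gamma=\exp(n/L^C)$:*

1. *if the formula is satisfiable, then $\mathrm{loss}_M(f)\le1/\Gamma$;*
2. *if it is $\gamma$-unsatisfiable, then $\mathrm{loss}_{\Gamma M}(f)\ge1-1/\Gamma$.*

*Moreover, $e^{\sqrt n}\le N\le L^{Cn/L}$, and the weight vectors of $f$ have pairwise cosines at most $1/L$ in absolute value.*

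*Proof.* Put $M=\lceil B^3/\|S\|_F^2\rceil$. By (12) and Lemma 9, $e^{\sqrt n}\le M\le L^{O(K)}$.

*Construction of the target.* We build an explicit network such that
$$\|f-h_S\|\le\|S\|_F/B. \tag{15}$$
Consider a monomial $S_\alpha x_{i_1}\cdots x_{i_K}$ of $S$. For each $\varepsilon\in\{\pm1\}^K$, place the weight
$$S_\alpha\,\varepsilon_1\cdots\varepsilon_K\,\frac{(rK)^{K/2}}{2^KK!}\qquad\text{at the point}\qquad\frac1{\sqrt{rK}}\sum_l\varepsilon_l\mathbf e_{i_l},$$
where the $\mathbf e_i$ are the coordinate vectors. This point lies in the unit ball, because no variable occurs more than $r$ times.

By polarization, the sum over all monomials is a measure with $K$-th moment $S$. Its lower moments and odd moments vanish. Since $|S_\alpha|\le\sqrt{K!}$, its total variation is at most $(2qD)^K(er)^{K/2}$.

Apply Lemma 3 with parameter $K/2$. We obtain a measure whose only nonzero moment of order less than $2K$ is $S$. Its total variation and its number of atoms are $L^{O(K)}$.

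Now multiply its points by $\rho=L^{-C_1}$ and its weights by $\rho^{-K}$. The $K$-th moment is unchanged. Every moment of order at least $2K$ now has norm at most $\rho^KL^{O(K)}$, with an implied constant independent of $C_1$. Since $\|S\|_F/B\ge L^{-O(K)}$, (3) shows that for a large constant $C_1$ the associated function is within $\|S\|_F/(3B)$ of $h_S$.

Finally, apply the explicit part of Lemma 2 with $L^{O(K)}$ copies of each atom, taking at least $M$ copies. Round the parameters to $O(K\log L)$ bits, using $\|\sigma(\langle w,\cdot\rangle)-\sigma(\langle w',\cdot\rangle)\|\le|w-w'|$. This gives (15) in time $L^{O(K)}=L^{O(n/L)}$, with $N\ge M$ and $d=d_0+N$. Before rounding, distinct weight vectors have cosines at most $\rho^2$ in absolute value.

By (2), (12) and (15), we also have
$$\|f\|\ge\tfrac12\sqrt{c_K}\,\|S\|_F\ge n^{-2}\|S\|_F. \tag{16}$$

*Satisfiable formulas.* Apply Lemma 3, with parameter $t$, to the measure of Lemma 9. Since $15K/t\le R$, the resulting measure satisfies $\|\mu'\|_{\rm TV}\le B$. By (3),
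$$\|f_{\mu'}-h_S\|^2\le\|S\|_F^2/B .$$
As $d\ge d_0+M$, Lemma 2 gives a network $g$ on $\mathbb R^d$ with $M$ neurons and
$$\|g-f_{\mu'}\|^2\le B^2/(2M)\le\|S\|_F^2/B .$$
Together with (15) and (16), this yields $\mathrm{loss}_M(f)\le9n^4/B\le B^{-1/2}$.

*Unsatisfiable formulas.* Let $g$ have at most $BM\le2B^4/\|S\|_F^2$ neurons. Lemma 1, Lemma 9 and (12) give
$$|\langle h_S,g\rangle|\le3C_0n^4B^2e^{-\delta k}\|S\|_F\|g\|\le3C_0n^4B^{-1}\|S\|_F\|g\| .$$
By (15) and (16), $|\langle f,g\rangle|\le O(n^6/B)\|f\|\|g\|\le B^{-1/2}\|f\|\|g\|$. Hence $\|f-g\|^2\ge(1-1/B)\|f\|^2$.

Both claims follow, since $\sqrt B\ge\exp(n/L^C)$ by (12). ∎

**Theorem 2 (Inapproximability of compression).**

1. *Under ETH, there is a constant $c$ such that $\mathsf{Compress}\big(N^{1/(\log\log N)^c}\big)$ has no polynomial-time algorithm.*
2. *Under Gap-ETH, $\mathsf{Compress}(\Gamma)$ has no polynomial-time algorithm for any $\Gamma=N^{o(1)}$.*

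*Proof.* For large $L$, Theorem 1 gives $\log N\le n$, so its gap is at least $N^{1/L^C}$. An instance of (1) remains valid when $\Gamma$ is decreased. A polynomial-time algorithm applied to the output of the reduction runs in time $\exp(O(n\log L/L))$.

For 1, take $L=\lceil\log^{a+1}n\rceil$, with $a$ as in Section II. The running time is $2^{o(n/\log^an)}$. Since $\log\log N\ge\frac12\log n$, the gap is at least $N^{1/(\log\log N)^c}$ for $c>(a+1)C$ and large $n$. This contradicts ETH.

For 2, take a constant $L$ so large that the running time is below the bound excluded by Gap-ETH. For large $n$, we have $\Gamma(N)\le N^{1/L^C}$. ∎

Theorem 2 also applies to algorithms that must output a network. The loss of a given network has a closed form [1], and it can be evaluated to the required precision in polynomial time. Suppose an algorithm reached relative loss $0.99$ with $\Gamma M$ neurons whenever $\mathrm{loss}_M(f)\le1/\Gamma$. For $\Gamma\ge200$, it would then solve $\mathsf{Compress}(\Gamma)$. This covers pruning, merging and distillation alike.

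The same inapproximability factors hold for the spectral and nuclear norms of real tensors of unbounded order, with $N$ denoting the number of entries. For a satisfiable formula, Lemma 5 shows that $T$ has nuclear norm at most $1$, and hence spectral norm at least $\|T\|_F^2$. For a $\gamma$-unsatisfiable formula, Lemma 8 and Banach's theorem, applied block by block, bound its spectral norm by $e^{-\delta k}\|T\|_F^2$. Its nuclear norm is then at least $e^{\delta k}$.

## VII. Conclusion

We have shown that, under ETH or Gap-ETH, the compressibility of a two-layer ReLU network cannot be estimated efficiently from its weights, even for Gaussian inputs. Nearly lossless compression cannot be distinguished from nearly total loss at an almost polynomially larger width. Efficient near-optimal compression must therefore rely on properties of the target, such as the randomness assumed in [1].

Three questions remain open. Our result does not exclude an approximation factor $N^\varepsilon$ for fixed $\varepsilon>0$ in arbitrary polynomial time. It does not derive hardness from $\mathrm P\ne\mathrm{NP}$ alone. Finally, Lemma 1 uses the bias-free model of [1], and we do not know whether the same gap holds when the compressed network has biases or more layers.

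## References

[1] M. H. Amani, S. Bombari, M. Mondelli, R. Pukdee, S. Rini, "Sharp asymptotics on the compression of two-layer neural networks," ITW, 2022; arXiv:2205.08199.

[2] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," Séminaire d'Analyse Fonctionnelle, 1980–81.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," IEEE Trans. Inf. Theory, 1993.

[4] M. Ye, C. Gong, L. Nie, D. Zhou, A. Klivans, Q. Liu, "Good subnetworks provably exist: Pruning via greedy forward selection," ICML, 2020.

[5] H.-Y. Wang, M. Wang, L. Ziyin, "Width-independent compressibility of deep neural networks," arXiv:2608.21752, 2026.

[6] B. Şimşek, A. Bendjeddou, W. Gerstner, J. Brea, "Should under-parameterized student networks copy or average teacher weights?," NeurIPS, 2023.

[7] A. Blum, R. Rivest, "Training a 3-node neural network is NP-complete," Neural Networks, 1992.

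[8] S. Lee, "NP-hardness of minimizing neurons in two-hidden-layer ReLU neural networks," arXiv:2610.11313, 2026.

[9] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis, "Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks," COLT, 2020.

[10] S. Chen, A. Klivans, R. Meka, "Efficiently learning one hidden layer ReLU networks from queries," NeurIPS, 2021.

[11] C. Hillar, L.-H. Lim, "Most tensor problems are NP-hard," J. ACM, 2013.

[12] S. Friedland, L.-H. Lim, "Nuclear norm of higher-order tensors," Math. Comp., 2018.

[13] A. Harrow, A. Montanaro, "Testing product states, quantum Merlin-Arthur games and tensor optimization," J. ACM, 2013.

[14] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," STOC, 2012.

[15] Z. Song, D. Woodruff, P. Zhong, "Relative error tensor low rank approximation," SODA, 2019.

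[16] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor, "The power of unentanglement," Theory of Computing, 2009.

[17] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph," STOC, 2017.

[18] J. Kilian, E. Petrank, G. Tardos, "Probabilistically checkable proofs with zero knowledge," STOC, 1997.

[19] Y. Ishai, A. Sahai, D. Wagner, "Private circuits: Securing hardware against probing attacks," CRYPTO, 2003.

[20] A. Broadbent, A. Grilo, "QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge," FOCS, 2020.

[21] M. Ben-Or, S. Goldwasser, A. Wigderson, "Completeness theorems for non-cryptographic fault-tolerant distributed computation," STOC, 1988.

[22] R. Impagliazzo, R. Paturi, F. Zane, "Which problems have strongly exponential complexity?," J. Comput. Syst. Sci., 2001.

[23] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC, 2016; P. Manurangsi, P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," ICALP, 2017.

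[24] I. Dinur, "The PCP theorem by gap amplification," J. ACM, 2007.

[25] C. Papadimitriou, M. Yannakakis, "Optimization, approximation, and complexity classes," J. Comput. Syst. Sci., 1991.

[26] S. Banach, "Über homogene Polynome in $(L^2)$," Studia Math., 1938.
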